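# THE LIMITS OF RESIDUAL ENERGY: SHARP EFFICIENCY OF CALIBRATED PATH–FREQUENCY MEMBERSHIP INFERENCE IN SMOOTH BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path–frequency attacks infer membership from the energy of denoising residuals in several bands and at several path positions. We determine how far these measurements can fall short of an optimal attack on the weights. Our generators consist of independent blocks whose number is proportional to the sample size. Each block is fitted locally in a smooth, well-specified family, which need not be linear or Gaussian, and is released with arbitrarily small weight noise. The attacker may calibrate residuals against the population denoiser.

Let $\kappa$ be a condition number comparing the training loss with the likelihood. We prove that, as queries increase, calibrated global errors recover at least the fraction

$$\eta(\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}$$

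of the optimal asymptotic squared separation. The constant is sharp. In an explicit rectified-flow model, no classifier of spectral-band energies exceeds it, at any query budget. The largest possible gain of band profiles over global profiles is also exactly $1/\eta(\kappa)$. For rectified flow on strongly log-concave data, a constant number of queries attains the optimal worst-case order.

## 1 INTRODUCTION

A membership audit is informative only if a better attack would not find much more. Comparisons between attacks cannot establish this. It requires a bound relating the auditor's measurements to everything that the trained model reveals.

PaFMIA (Anonymous, 2026) measures residual energies across frequency bands and positions on the generative path, and improves substantially on earlier attacks. Its analysis gives conditions under which compressing these measurements loses information. It also derives expected membership gaps in a diagonal Gaussian model of rectified flow (RF). It does not bound the size of the loss, or compare the complete profile with the weights. We therefore ask: **how much can frequency resolution add to global error, and how much can any attack add to frequency resolution?**

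We answer both questions for calibrated profiles. We keep the product structure of PaFMIA's linear model, but replace its Gaussian coordinates by blocks from a general smooth, well-specified family. The answer is governed by a number $\kappa$ that measures how unevenly training weights the information along the path.

We make three contributions in this model.

1. **Guarantee.** Add a constant to the training weights and integrate the calibrated global error along the path. This retains at least the fraction $\eta(\kappa)$ of the optimal squared separation. The calibrated training loss and the calibrated likelihood can each retain as little as $4\kappa/(1+\kappa)^2$.
2. **Sharpness.** We construct an RF model in which no classifier of spectral-band energies does better. With a finer partition, the same model's band profile is fully efficient. Both questions thus have the worst-case answer $1/\eta(\kappa)$.
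3. **Query cost.** For RF on strongly log-concave data, the worst-case fraction has order $\chi^{-1/4}$, where $\chi$ is a squared ratio of length scales. A constant number of queries attains this order in every block dimension.

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 DENOISING OBJECTIVES AND SMOOTH FAMILIES

Let $P$ be a distribution on $\mathbb R^d$, and let $\{P_\theta\}$ be a $p$-parameter family with $P_0=P$. We index positions by the signal-to-noise ratio $\gamma>0$:

$$Y_\gamma=\sqrt\gamma X+Z,\qquad Z\sim\mathcal N(0,I),\qquad \widehat x_\theta(Y_\gamma)=\mathbb E_\theta[X\mid Y_\gamma].$$

A weighting $w\ge0$, not almost everywhere zero, defines the loss

$$\ell(\theta,x)=\frac12\int_0^\infty w(\gamma)\,\mathbb E_Z\big|x-\widehat x_\theta(\sqrt\gamma x+Z)\big|^2\,d\gamma. \tag{1}$$

For RF, $\gamma=t^2/(1-t)^2$, and the velocity residual is the image residual divided by $1-t$. Uniform sampling of $t$ therefore gives $w(\gamma)=1/(2\sqrt\gamma)$.

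We assume the following throughout.

- **(R1)** $P$ has all moments. Near $\theta=0$, the function $u(\theta,x)=\log(dP_\theta/dP)(x)$ is $C^3$ in $\theta$. Its derivatives of orders one to three are bounded by a function $G(x)$ with $\mathbb Ee^{s_0G}<\infty$ for some $s_0>0$. The score $F=\nabla_\theta u(0,\cdot)$ has nonsingular covariance, normalized to $I$.
- **(R2)** Either $\int w(\gamma)(1+\gamma)^{-1}d\gamma<\infty$, as for RF, or $w$ is bounded and $P$ has finite support.

Define

$$g_w=-\nabla\ell(0,X),\quad H=\mathbb E\nabla^2\ell(0,X),\quad C=\mathbb Eg_wg_w^\top,\quad \psi=H^{-1}g_w,\quad V=H^{-1}CH^{-1}.$$

Thus $\psi$ is the influence function of training and $V$ is its covariance. Proposition A2 shows that $H$ and $V$ are positive definite.

### 2.2 MEMBERSHIP INFERENCE AND CALIBRATED PROFILES

**Training.** An image consists of $m$ independent blocks with law $P$, and each block has its own parameter. Training minimizes the loss of $n$ independent images. Each block's parameter is restricted to a sufficiently small, fixed closed ball $\Theta$ around zero. We keep the family fixed and let $m,n\to\infty$ with $m/n\to\tau\in(0,\infty)$. PaFMIA's linear model corresponds to centered Gaussian blocks with unknown diagonal covariance.

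Each minimizer $\widehat\theta$ is released as

$$\widetilde\theta=\widehat\theta+\varepsilon n^{-1/2}V^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I),$$

and the denoiser uses the projection of $\widetilde\theta$ onto $\Theta$. Here $\varepsilon>0$ is fixed and arbitrarily small. It prevents attacks from reading discrete data out of low-order digits. None of our efficiency bounds depends on it.

The candidate is either a training image or an independent image.

**Attacks.** Bands are orthogonal projections of $\mathbb R^d$ that sum to the identity and are applied in every block. A query specifies a position and one of a sequence of independent standard Gaussian noise images, which may be reused. It returns the squared norm of the residual in each band, summed over blocks. It does so for both the target and the *reference* denoiser $\widehat x_0$.

A *band attack* applies an arbitrary test to these energies. A *global attack* sees only their sums over bands. Neither retains the noise images or the signed residuals. PaFMIA's classifiers are band attacks that ignore the reference.

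**Efficiency.** A *white-box attack* sees the candidate and all released parameters, and knows $P$. Put

$$D_*^2=\frac{\tau p}{1+\varepsilon^2},\qquad \beta_e(\alpha)=\Phi\big(\Phi^{-1}(\alpha)+\sqrt e\,D_*\big). \tag{2}$$

The optimal white-box power at false-positive rate (FPR) $\alpha$ converges to $\beta_1(\alpha)$, whatever the weighting $w$ (Proposition B3).

An attack has *efficiency at least $e$* if its limiting power is at least $\beta_e(\alpha)$ for every $\alpha\in(0,1)$. Let $e_{\rm glob}$ and $e_{\rm band}$ be the suprema of the efficiencies of global and band attacks.

## 3 WHAT CALIBRATED GLOBAL ERROR GUARANTEES

### 3.1 A SQUARE-ROOT LAW ALONG THE PATH

Call training *$\kappa$-balanced* if there are $0<\omega_-\le\omega_+$ with $\omega_+/\omega_-=\kappa$ and

$$C+\omega_-\omega_+I\preceq(\omega_-+\omega_+)H. \tag{3}$$

This holds whenever $\omega_-\le w\le\omega_+$ (Proposition A2). Since $H\succ0$, every model of Section 2 satisfies it for some finite $\kappa$, including those with unbounded weights.

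**Theorem 1 (Efficiency guarantee).** *In the model of Section 2, if training is $\kappa$-balanced, then*

$$\eta(\kappa)\le e_{\rm glob}\le e_{\rm band}\le1.$$

*Every efficiency below $\eta(\kappa)$ is achieved by a linear score of calibrated global errors, on a finite schedule that does not depend on $n$.*

To first order, a linear combination of reference-minus-target energies contributes $g^\top\widetilde\theta$ per block. Here $g\in\mathbb R^p$ is a centered function of the candidate block and the query noise. Proposition B2 shows that the efficiency of this score is

$$\operatorname{eff}(g)=\frac{(\mathbb E\,g^\top\psi)^2}{p\;\mathbb E\,g^\top Vg}. \tag{4}$$

The optimal direction $V^{-1}\psi$ need not be available from energies. Two directions always are. Weighting positions by $w$ gives the training-loss direction $g_w$, and weighting them uniformly in $\gamma$ gives the likelihood direction $F$. Theorem 1 uses the combined weighting

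$$w(\gamma)+\sqrt{\omega_-\omega_+}.$$

Table 1 compares it with its two ingredients.

Table 1: Efficiency under $\kappa$-balanced training. Appendix A.5 gives examples attaining the last row.

| $\kappa$ | 1 | 4 | 9 | 100 |
|---|---|---|---|---|
| Guaranteed by the combined weighting | 1 | 0.889 | 0.750 | 0.331 |
| Training loss or likelihood alone can fall to | 1 | 0.640 | 0.360 | 0.039 |

### 3.2 A CONSTANT QUERY BUDGET FOR RECTIFIED FLOW

For RF, the guarantee can be stated geometrically and at a finite budget.

**Theorem 2 (Finite queries).** *In the model of Section 2, let $w$ be the RF weighting. Suppose that $P$ has a positive $C^2$ density whose negative logarithm has Hessian at least $I/\lambda$. Suppose also that $F$ is $C^1$ and $\mathbb E|\nabla_x(v^\top F)|^2\le\Lambda|v|^2$ for all $v$. Put $\chi=\lambda\Lambda$.*

*For every integer $B\ge1$, there is a fixed schedule of $B$ queries, each evaluated on the target and the reference, and a linear score of its global errors with efficiency at least*

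$$\frac{B}{B+11}\cdot\frac{2}{1+1.54\,\chi^{1/4}}.$$

The length $\sqrt\lambda$ bounds the spread of the data, while $\Lambda^{-1/2}$ is the scale on which the family's scores vary. The bound has no further dependence on $d$ or $p$. The schedule may depend on the family.

**A trained reference.** The linear scores of Theorems 1 and 2 can instead use a reference trained in the same way on $n$ independent images. This costs at most a factor of two in efficiency (Appendix A.2).

## 4 MATCHING CONSTRUCTIONS

The next result limits every classifier, schedule and query budget at once.

**Theorem 3 (Sharpness).** *For every $\kappa>1$, there is a Gaussian location family that is $\kappa$-balanced under RF training and satisfies the hypotheses of Theorem 2 with $\chi=\kappa^2$. Its covariance has two eigenvalues, and the following hold.*

*(a) With the two eigenspaces as bands, every band attack at FPR at most $\alpha$ has limiting upper power at most $\beta_{\eta(\kappa)}(\alpha)$. This holds for any number of queries, even if the classifier also sees the candidate. Hence $e_{\rm glob}=e_{\rm band}=\eta(\kappa)$.*

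*(b) For a refinement into four bands, $e_{\rm glob}=\eta(\kappa)$ and $e_{\rm band}=1$.*

*(c) For any bands, a classifier that sees only the target's energies has limiting upper power at most $\alpha$.*

Together, Theorems 1 and 3 give

$$\sup\frac1{e_{\rm band}}=\sup\frac{e_{\rm band}}{e_{\rm glob}}=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}, \tag{5}$$

where the suprema range over $\kappa$-balanced models and band systems. Since $\eta(\kappa)\le4\chi^{-1/4}$ in this example, the order in Theorem 2 is optimal. Part (c) shows that calibration cannot simply be dropped from either guarantee.

**Mechanism.** Each parameter moves one low-variance coordinate and one high-variance coordinate. RF training weights the latter $\kappa$ times more heavily, relative to likelihood. The family has two types of parameter, which the optimal attack weights differently. Both types contribute to both spectral bands. Within a band they respond identically along the path, so additional positions cannot separate them.

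## 5 RELATED WORK

**Loss access and parameter access.** Sablayrolles et al. (2019) show that a calibrated loss is optimal when parameters follow a Gibbs posterior. Suri et al. (2024) show that this conclusion fails for stochastic gradient descent, and leave open the size of the gap between optimal white-box and black-box attacks. For our denoising models, Theorem 1 bounds the analogous gap, and Theorem 3 determines it for access to residual energies. The parameters-to-samples law in (2) extends a calculation familiar from Sankararaman et al. (2009) and Murakonda et al. (2021).

**Diffusion and flow attacks.** Anonymous (2026) and Sesmat et al. (2026) derive expected path-dependent gaps for linear Gaussian predictors. Do & Alabi (2026) derive an attack from the empirical optimal denoiser. Per-example calibration is central to Carlini et al. (2022), and Joseph & Hoshen (2026) apply it to diffusion losses using reference models and neighboring positions. We know of no earlier sharp comparison between residual profiles and the optimal attack over general smooth families.

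**Weighting and statistical efficiency.** The relation between integrated denoising error and likelihood is known (Song et al., 2021; Kong et al., 2023). Chewi et al. (2025) prove asymptotic efficiency of DDPM score matching as an estimator. The constant $4\kappa/(1+\kappa)^2$ is Kantorovich's, familiar from misweighted least squares (Bloomfield & Watson, 1975), and (3) is the quadratic inequality behind it. We also use the filtering equation (Fujisaki et al., 1972), a variance-conservation argument from stochastic localization (Chen & Eldan, 2022), and standard local asymptotics (van der Vaart, 1998).

## 6 DISCUSSION

In this model the training weighting does not change white-box leakage, but it can change how much of that leakage an energy audit sees. When $\kappa=1$, calibrated global error is asymptotically a complete audit.

The same is true in PaFMIA's diagonal Gaussian model. There each coordinate of $g_w$ is a multiple of the corresponding coordinate of $F$. Hence $\psi=F$, $V=I$ and $\operatorname{eff}(F)=1$. In our asymptotic regime, any gain from bands in that model comes from missing calibration or limited queries.

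Our results require correct specification, local optimization, independent blocks, and denoisers that are exact posterior means of one distribution. Trained U-Nets need not satisfy these conditions. PaFMIA's experiments also use uncalibrated profiles, so (5) does not bound the gains reported there.

## 7 CONCLUSION

In smooth, well-specified block models, one reweighting of calibrated global error is within the factor $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ of the optimal squared separation. Depending on how the bands align with the parameters, frequency resolution can recover all of this factor or none of it.

## A MATHEMATICAL ANALYSIS

Section A.1 identifies the directions available along the path, and Section A.2 derives the limiting tests. Sections A.3–A.5 prove the three theorems. Expectations are taken under $P$, and $\|\cdot\|_q$ is the $L^q$ norm.

### A.1 RESIDUAL GRADIENTS ALONG THE PATH

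Write $R_\gamma=X-\widehat x_0(Y_\gamma)$, and let $\rho$ be the radius of $\Theta$.

**Proposition A1 (Regularity).** For small $\rho$ and any orthogonal projection $\Pi$, both $|\Pi(X-\widehat x_\theta(Y_\gamma))|^2$ and $\ell(\theta,X)$ are $C^3$ on $\Theta$. They and their first three derivatives are bounded on $\Theta$ by random variables in $L^8$.

**Proof.** Bayes' rule gives

$$\widehat x_\theta-\widehat x_0=\frac{\mathbb E[R_\gamma e^{u}\mid Y_\gamma]}{\mathbb E[e^u\mid Y_\gamma]}.$$

Put $A=(1+G)^3e^{\rho G}$, which lies in $L^{256}$ when $256\rho<s_0$. Derivatives of $e^u$ up to order three are $O(A)$. By Jensen's inequality, the reciprocal of the denominator is at most $\mathbb E[A\mid Y_\gamma]$.

The quotient and its first three derivatives are therefore bounded by a constant times

$$\mathbb E[|R_\gamma|A\mid Y_\gamma]\;\mathbb E[A\mid Y_\gamma]^7.$$

By Hölder's inequality, this has $L^{16}$ norm at most $\|R_\gamma\|_{32}\|A\|_{256}^8$. The squared residual and its derivatives thus have an envelope with $L^8$ norm $O(\|R_\gamma\|_{32}^2)$, uniformly in $\gamma$.

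For any estimator $b$, we have $\|R_\gamma\|_{32}\le2\|X-b(Y_\gamma)\|_{32}$. Taking $b=0$ and $b(y)=y/\sqrt\gamma$ gives $\|R_\gamma\|_{32}^2=O((1+\gamma)^{-1})$. For finite support, nearest-point decoding gives exponential decay. By (R2), the envelope is integrable against $w$. Minkowski's inequality and dominated convergence complete the proof. □

The derivative of $\widehat x_\theta$ at zero is the $d\times p$ matrix $\phi_\gamma=\operatorname{Cov}(X,F\mid Y_\gamma)$. For scalar $f\in L^2(P)$, define

$$g_\gamma=\mathbb E[\phi_\gamma^\top R_\gamma\mid X],\qquad J_\gamma=\mathbb E\phi_\gamma^\top\phi_\gamma,\qquad j_f(\gamma)=\mathbb E|\operatorname{Cov}(X,f\mid Y_\gamma)|^2.$$

We use the filtering equation in the following form. Observe $\gamma X$ plus a standard Brownian motion, with filtration $\mathcal F_\gamma$. The current observation is sufficient for $X$ and is equivalent to $Y_\gamma$. For bounded $f$, the martingale $\mathbb E[f\mid\mathcal F_\gamma]-\mathbb Ef$ is the stochastic integral of $\operatorname{Cov}(X,f\mid\mathcal F_\gamma)$ against a Brownian motion (Fujisaki et al., 1972).

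Since $\mathcal F_\infty$ determines $X$, Itô's isometry gives

$$\int_\gamma^\infty j_f=\mathbb E\operatorname{Var}(f\mid Y_\gamma),\qquad \int_0^\infty j_f=\operatorname{Var}f. \tag{A1}$$

These identities extend to $f\in L^2$. Indeed, the conditional covariances of bounded approximants are Cauchy by (A1), and they converge in $L^1$ to that of $f$ at each $\gamma$. In particular, $\int_0^\infty J_\gamma\,d\gamma=I$.

**Proposition A2 (Path identities).**

1. We have $g_w=\int wg_\gamma\,d\gamma$ and $H=\int wJ_\gamma\,d\gamma=\mathbb Eg_wF^\top$. Moreover, $H\succ0$ and $V\succeq I$.
2. As $N\to\infty$, $\int_0^Ng_\gamma\,d\gamma\to F$ in $L^2$.
3. If $\omega_-\le w\le\omega_+$, then (3) holds.

**Proof.** Since $\mathbb E[R_\gamma\mid Y_\gamma]=0$, we have $\mathbb Eg_\gamma=0$ and

$$\mathbb E[g_\gamma f]=\mathbb E\big[\phi_\gamma^\top\operatorname{Cov}(X,f\mid Y_\gamma)\big]. \tag{A2}$$

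Differentiating (1) gives the formula for $g_w$. In the second derivative, the term containing $R_\gamma$ has mean zero, so $H=\int wJ_\gamma\,d\gamma$. Equation (A2) gives $\mathbb Eg_\gamma F^\top=J_\gamma$.

Suppose $v^\top J_\gamma v=0$. Then $\nabla_y\mathbb E[v^\top F\mid Y_\gamma=y]=\sqrt\gamma\,\phi_\gamma v$ vanishes. The conditional expectation is thus constant, and it is zero because $\mathbb EF=0$. Gaussian convolution is injective on finite signed measures, so $v^\top F=0$ and $v=0$. Hence $H\succ0$. Also $C-H^2=\operatorname{Cov}(g_w-HF)\succeq0$, which gives $V\succeq I$.

For part 2, polarize (A1) and use (A2) to obtain

$$\Big|\mathbb E\Big[f\,v^\top\Big(F-\int_0^Ng_\gamma\,d\gamma\Big)\Big]\Big|\le\|f\|_2\Big(\int_N^\infty v^\top J_\gamma v\,d\gamma\Big)^{1/2}.$$

The last factor tends to zero.

For part 3, take $f=v^\top g_w$ in (A2):

$$v^\top Cv=\|f\|_2^2\le\int w(\gamma)\sqrt{v^\top J_\gamma v\;j_f(\gamma)}\,d\gamma. \tag{A3}$$

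Cauchy–Schwarz and (A1) yield $C\preceq\int w^2J_\gamma\,d\gamma$. Now integrate $w^2+\omega_-\omega_+\le(\omega_-+\omega_+)w$ against $J_\gamma$. □

### A.2 THE LIMITING TESTING PROBLEM

Consider one block, with training points $X_1,\dots,X_n$ and an independent point $X_0$. The candidate is $X_1$ under membership and $X_0$ otherwise. Let $\widehat\theta^-$ be the minimizer with $X_1$ omitted.

**Proposition B1 (Effect of one example).** We have $\sqrt n\,\widehat\theta^-\Rightarrow\mathcal N(0,V)$. Both minimizers have $L^8$ norm $O(n^{-1/2})$, their difference has $L^4$ norm $O(n^{-1})$, and

$$\widehat\theta=\widehat\theta^-+\psi(X_1)/n+\delta_n,\qquad\|\delta_n\|_2=O(n^{-3/2}).$$

**Proof.** Let $K(x)$ be the envelope for $\ell$ from Proposition A1. Decrease $\rho$ until $\rho\,\mathbb EK$ is small relative to the least eigenvalue of $H$.

Call the sample *good* if the averages of $\nabla\ell(0,X_i)$, $\nabla^2\ell(0,X_i)$ and $K(X_i)$ are within a small fixed distance of their means, both with and without $X_1$. These deviations have $L^8$ norm $O(n^{-1/2})$. A bad sample therefore has probability $O(n^{-4})$.

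On good samples, both empirical risks are uniformly strongly convex on $\Theta$. Each minimizer is bounded by a constant times its average gradient at zero, and lies in $\frac12\Theta$. Since $\Theta$ is bounded, the $L^8$ estimates follow. Expanding the first-order condition gives

$$\sqrt n\,\widehat\theta^-=n^{-1/2}\sum_{i\ge2}\psi(X_i)+o_P(1),$$

and hence the normal limit.

On good samples, subtracting the two first-order conditions gives

$$\widehat\theta-\widehat\theta^-=-n^{-1}\overline H^{-1}\nabla\ell(\widehat\theta^-,X_1).$$

Here $\overline H$ is the full empirical Hessian averaged over the segment between the minimizers. On this event $\overline H^{-1}$ is bounded, and $\overline H-H$ is $O(n^{-1/2})$ in $L^8$. Also,

$$|\nabla\ell(\widehat\theta^-,X_1)+g_w(X_1)|\le K(X_1)|\widehat\theta^-|.$$

Hölder's inequality gives the two remaining bounds on good samples. Bad samples contribute $O(n^{-1})$ in $L^4$ and $O(n^{-2})$ in $L^2$. □

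Write $\vartheta=\widehat\theta^-+\varepsilon n^{-1/2}V^{1/2}\xi$. This vector is independent of $(X_0,X_1)$. Proposition B1 gives $\sqrt n\,\mathbb E\vartheta\to0$ and $n\,\mathbb E\vartheta\vartheta^\top\to(1+\varepsilon^2)V$.

**Proposition B2 (Linear scores).** Fix finitely many queries, with real coefficients $a_q$ and projections $\Pi_q$. Let $Y_q$ and $R_q$ be the noisy input and reference residual of query $q$. Put

$$S(\theta,X)=\frac12\sum_qa_q\Big(|\Pi_qR_q|^2-|\Pi_q(X-\widehat x_\theta(Y_q))|^2\Big),\qquad g=\sum_qa_q\phi_q^\top\Pi_qR_q.$$

If $g\ne0$, then thresholding the sum of $S(\widetilde\theta,\cdot)$ over blocks, with the appropriate sign, has limiting power $\beta_{\operatorname{eff}(g)}$.

**Proof.** We have $S(0,X)=0$, $\nabla S(0,X)=g$ and $\mathbb Eg=0$. Both $\vartheta$ and $\widetilde\theta$ lie in $\Theta$ except with probability $O(n^{-4})$. By Proposition A1, the exception contributes $o(1/n)$ to the means and variances below.

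For $j\in\{0,1\}$, Taylor's theorem and Proposition B1 give

$$S(\widetilde\theta,X_j)-S(\vartheta,X_j)=n^{-1}g(X_j)^\top\psi(X_1)+O_{L^1}(n^{-3/2}).$$

The variables $S(\vartheta,X_0)$ and $S(\vartheta,X_1)$ have the same law. The member–nonmember mean gap is therefore $n^{-1}\mathbb Eg^\top\psi+o(1/n)$.

Similarly,

$$S(\widetilde\theta,X_j)=g(X_j)^\top\vartheta+O_{L^2}(1/n).$$

Under either hypothesis, $n\operatorname{Var}S\to(1+\varepsilon^2)\mathbb Eg^\top Vg$. Moreover, $|S|$ is at most an $L^8$ envelope times $|\widetilde\theta|$, so $\|S\|_4=O(n^{-1/2})$.

Lyapunov's theorem now applies to the $m$ independent blocks. After centering at the nonmember mean, the two limits are Gaussian. Their mean gap is $\tau\,\mathbb Eg^\top\psi$ and their common variance is $\tau(1+\varepsilon^2)\mathbb Eg^\top Vg$. This proves (4). □

With an independently trained reference $\theta'$, the block score becomes $S(\widetilde\theta,X_j)-S(\theta',X_j)$. Its mean gap is unchanged, and its leading term is $g(X_j)^\top(\vartheta-\theta')$. The limiting variance therefore at most doubles, as claimed in Section 3.2.

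**Proposition B3 (White-box optimum).** The optimal power based on the candidate and all released parameters converges to $\beta_1(\alpha)$.

**Proof.** Let $\zeta=V^{-1/2}\psi$, and let $\zeta_n$ be $\zeta\mathbf 1\{|\zeta|\le n^{1/4}\}$ minus its mean. Put

$$U=\sqrt n\,V^{-1/2}\vartheta,\qquad\Delta=\zeta_n(X_1)/\sqrt n.$$

Given the data, both $\sqrt nV^{-1/2}\widetilde\theta$ and $U+\Delta$ are Gaussian with covariance $\varepsilon^2I$. Their expected KL divergence is

$$O\big(n\|\delta_n\|_2^2+n^{-1}\|\zeta-\zeta_n\|_2^2\big)=o(1/n).$$

Replacing the first by the second in every block thus costs $o(1)$ in total variation.

Under nonmembership, $\Delta$ is independent of the candidate and of $U$. Let $\Delta'$ be an independent copy. The chi-square divergence of $\varepsilon\xi+\Delta$ from $\varepsilon\xi$ is

$$\mathbb E\exp(\Delta^\top\Delta'/\varepsilon^2)-1=O(n^{-2}),$$

because the exponent is bounded, is centered, and has second moment $O(n^{-2})$. We may therefore remove $\Delta$ under this hypothesis.

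It remains to test $m$ copies of $(X_1,U)$ against $m$ copies of $(X_1,U+\Delta)$. Let $q_n$ be the density of $U$. Under the first law, one block's likelihood ratio is

$$W=\frac{q_n(U-\Delta)}{q_n(U)}=\mathbb E\Big[e^{\Delta^\top\xi/\varepsilon-|\Delta|^2/(2\varepsilon^2)}\,\Big|\,U,X_1\Big].$$

Put $s_n(U)=-\nabla\log q_n(U)=\mathbb E[\xi\mid U]/\varepsilon$. Expanding the exponential and applying conditional Jensen gives

$$W-1=\Delta^\top s_n(U)+O_{L^2}(1/n),\qquad\|W-1\|_4=O(n^{-1/2}).$$

The Gaussian kernel and its gradient are bounded and continuous. By Proposition B1, $q_n$ and $\nabla q_n$ therefore converge pointwise to the $\mathcal N(0,(1+\varepsilon^2)I)$ density and its gradient. Since $\|s_n(U)\|_4$ is bounded, Scheffé's lemma and uniform integrability give $\mathbb E|s_n(U)|^2\to p/(1+\varepsilon^2)$. As $n\,\mathbb E\Delta\Delta^\top\to I$, it follows that $m\,\mathbb E(W-1)^2\to D_*^2$.

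Using $\mathbb EW=1$ and the fourth-moment bound, we obtain

$$\sum_{i\le m}\log W_i=\sum_i(W_i-1)-\frac12\sum_i(W_i-1)^2+o_P(1)\Rightarrow\mathcal N(-D_*^2/2,D_*^2).$$

By Le Cam's third lemma, the limit under membership is $\mathcal N(D_*^2/2,D_*^2)$. The Neyman–Pearson lemma completes the proof. □

### A.3 THE EFFICIENCY GUARANTEE

**Proof of Theorem 1.** The upper inequalities follow from inclusion of attack classes and Proposition B3.

Put $c=\sqrt{\omega_-\omega_+}$ and $g=g_w+cF$. Let $s=p^{-1}\operatorname{tr}(H^{-1}C)>0$. Since $\mathbb Eg_wF^\top=H$,

$$\mathbb Eg^\top\psi=p(s+c),\qquad\mathbb Egg^\top=C+2cH+c^2I,\qquad\operatorname{tr}(HV)=ps. \tag{C1}$$

Condition (3) gives $\mathbb Egg^\top\preceq(\sqrt{\omega_-}+\sqrt{\omega_+})^2H$. Since $(s+c)^2\ge4sc$,

$$\operatorname{eff}(g)\ge\frac{(s+c)^2}{s(\sqrt{\omega_-}+\sqrt{\omega_+})^2}\ge\frac{4c}{(\sqrt{\omega_-}+\sqrt{\omega_+})^2}=\eta(\kappa).$$

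By Proposition A2, $g$ lies in the $L^2$ closure of the linear span of the $g_\gamma$. Each $g_\gamma$ is an $L^2$ limit of averages of $\phi_\gamma^\top R_\gamma$ over independent query noises. Hence $g$ is a limit of directions of finite global scores. The functional $\operatorname{eff}$ is continuous at $g\neq0$, so Proposition B2 proves the theorem. □

### A.4 FINITE QUERIES FOR RECTIFIED FLOW

**Proof of Theorem 2.** We use the Brascamp–Lieb inequality in the following form. If the negative log-density has Hessian at least $aI$, then $\operatorname{Var}f\le a^{-1}\mathbb E|\nabla f|^2$. Apply this to the posterior, with $a=\gamma+1/\lambda$. Together with (A1), it gives

$$\operatorname{Cov}(X\mid Y_\gamma)\preceq\frac I{\gamma+1/\lambda},\qquad\int_\gamma^\infty J\preceq\min(1,\Lambda/\gamma)\,I. \tag{D1}$$

*Bounds on $H$ and $C$.* Put $h=1/(3\sqrt\Lambda)$ and $\omega=\pi\sqrt\lambda/4$. Since $w(\gamma)=\frac14\int_\gamma^\infty y^{-3/2}dy$, Tonelli's theorem gives

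$$H\succeq\frac14\int_\Lambda^\infty y^{-3/2}(1-\Lambda/y)\,dy\;I=hI.$$

For $f\in L^2$, the first bound in (D1) and Cauchy–Schwarz give

$$j_f(\gamma)\le(\gamma+1/\lambda)^{-1}\int_\gamma^\infty j_f.$$

Grönwall's inequality yields $\int_\gamma^\infty j_f\ge\operatorname{Var}f/(1+\gamma\lambda)$. Therefore

$$\int wj_f\le\frac{\operatorname{Var}f}4\int_0^\infty y^{-3/2}\frac{y\lambda}{1+y\lambda}\,dy=\omega\operatorname{Var}f.$$

Applying Cauchy–Schwarz in (A3) now gives $C\preceq\omega H$. With $c=\sqrt{\omega h}$ and $g=g_w+cF$, we obtain

$$\mathbb Egg^\top\preceq2(\omega+c)H. \tag{D2}$$

*One random query.* For $a>0$, define the probability density

$$\nu_a(\gamma)=\frac{\sqrt a}{\pi\sqrt\gamma\,(\gamma+a)}.$$

Draw a position $\Gamma$ from $\nu=(\nu_{1/\lambda}+\nu_\Lambda)/2$, and put

$$\widehat g=\frac{w(\Gamma)+c}{\nu(\Gamma)}\,\phi_\Gamma^\top R_\Gamma.$$

Cauchy–Schwarz gives $(w+c)^2/\nu\le2w^2/\nu_{1/\lambda}+2c^2/\nu_\Lambda$. By (D1),

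$$\mathbb E\widehat g\widehat g^\top\preceq\int\frac{(w+c)^2J_\gamma}{\nu(\gamma)\,(\gamma+1/\lambda)}\,d\gamma\preceq4\omega H+2\pi c^2\int\Big(\sqrt{\gamma/\Lambda}+2\sqrt\Lambda\,w\Big)J_\gamma\,d\gamma.$$

The second bound in (D1) gives

$$\int\sqrt{\gamma/\Lambda}\,J_\gamma\,d\gamma\preceq\int_0^\infty\frac{\min(1,\Lambda/y)}{2\sqrt{y\Lambda}}\,dy\;I=2I.$$

Since $c^2I\preceq\omega H$ and $c^2\sqrt\Lambda=\omega/3$, it follows that

$$\mathbb E\widehat g\widehat g^\top\preceq(4+16\pi/3)\,\omega H\preceq21\,\omega H. \tag{D3}$$

In particular, $\widehat g$ is square integrable, and Proposition A2 gives $\mathbb E[\widehat g\mid X]=g$.

*A fixed schedule.* Average $B$ copies of $\widehat g$ that are independent given $X$, obtaining $\overline g$. By (D2) and (D3),

$$\mathbb E\overline g\,\overline g^\top\preceq2(\omega+c)(1+11/B)H.$$

Let $\mu$ and $\sigma^2$ be the conditional expectations of $\overline g^\top\psi$ and $\overline g^\top V\overline g$ given the $B$ positions. The identities (C1) hold for every $c$. Together with Cauchy–Schwarz, they give

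$$\mathbb E\frac{\mu^2}{p\sigma^2}\ge\frac{(\mathbb E\mu)^2}{p\,\mathbb E\sigma^2}\ge\frac{(s+c)^2}{2s(\omega+c)(1+11/B)}\ge\frac B{B+11}\cdot\frac2{1+\sqrt{\omega/h}}.$$

Some realization of the positions attains at least this value. Finally,

$$\sqrt{\omega/h}=\sqrt{3\pi/4}\,\chi^{1/4}<1.54\,\chi^{1/4},$$

and Proposition B2 applies to that realization. □

### A.5 THE EXTREMAL RECTIFIED-FLOW MODEL

**The family.** A block consists of $p$ independent pairs $(x_j^-,\kappa x_j^+)$, where

$$(x_j^-,x_j^+)\sim\mathcal N\big(\theta_j(\cos\varphi_j,\sin\varphi_j),I_2\big).$$

The two variances are $1$ and $\kappa^2$. Assumption (R1) holds, as do the hypotheses of Theorem 2 with $\lambda=\kappa^2$ and $\Lambda=1$.

A coordinate with model mean $\mu$ and variance $v$ has residual

$$x-\widehat x=\frac{x-\mu-\sqrt\gamma\,vz}{1+\gamma v}. \tag{E1}$$

For RF, $\int w(\gamma)v(1+\gamma v)^{-2}d\gamma=\pi\sqrt v/4$. Multiplying $w$ by $4/\pi$ does not change training. Up to a constant, the loss of pair $j$ is then

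$$\tfrac12(x_j^--\theta_j\cos\varphi_j)^2+\tfrac\kappa2(x_j^+-\theta_j\sin\varphi_j)^2.$$

Put $g_-=(x_j^-\cos\varphi_j)_j$ and $g_+=(x_j^+\sin\varphi_j)_j$. Then $F=g_-+g_+$ and $g_w=g_-+\kappa g_+$. All matrices are diagonal, with

$$H_j=\cos^2\varphi_j+\kappa\sin^2\varphi_j,\qquad C_j=(\kappa+1)H_j-\kappa.$$

Thus (3) holds with equality for $(\omega_-,\omega_+)=(1,\kappa)$. The ratio $M_j=C_j/H_j$ ranges over $[1,\kappa]$ as $\varphi_j$ ranges over $[0,\pi/2]$, and

$$C_jV_j=M_j^2,\qquad H_jV_j=M_j,\qquad\kappa V_j=M_j(\kappa+1-M_j). \tag{E2}$$

These formulas give the last row of Table 1. For $p=1$ and $M_1=(\kappa+1)/2$, we have $\operatorname{eff}(F)=1/V_1=4\kappa/(1+\kappa)^2$. For integer $\kappa$, take $\kappa$ parameters with $M_j=1$ and one with $M_j=\kappa$. Then $\operatorname{eff}(g_w)=(\sum M_j)^2/(p\sum M_j^2)$ has the same value.

**Proposition E1 (Extremal angles).** For every $\kappa>1$, one can choose $p$ and angles in $(0,\pi/2)$, taking only two values, so that the maximum of $\operatorname{eff}$ on the span of $g_-$ and $g_+$ is $\eta(\kappa)$.

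**Proof.** Put $r=\sqrt\kappa$, $k=\lceil r\rceil$ and $p=k+1$. Choose

$$M_1=\dots=M_k=r-(r-1)\sqrt{\frac r{2k}},\qquad M_p=r+(r-1)\sqrt{\frac{rk}2}.$$

Both values lie in $(1,\kappa)$, because $r\le k<2r$. The $M_j$ have average $r$ and average square $r(r^2+1)/2$. By (E2), the average of $\kappa V_j$ is also $r(r^2+1)/2$.

Every element of the span has the form $ag_w+brF$. Substitution in (4) gives

$$\operatorname{eff}(ag_w+brF)=\frac{r^2(a+b)^2}{\frac12r(r^2+1)(a^2+b^2)+2r^2ab}=\frac{4r(a+b)^2}{(r+1)^2(a+b)^2+(r-1)^2(a-b)^2}.$$

The maximum is $4r/(r+1)^2$, attained at $a=b$. □

**Proof of Theorem 3.** Use the angles of Proposition E1. The unconstrained minimizer is the sample mean of $\psi$, which is exactly Gaussian. With probability tending to one, neither the constraint nor the projection is active in any block, so we may ignore both.

Collect coordinates across blocks into vectors $x_j^\pm,\psi_j,\widetilde\theta_j\in\mathbb R^m$. Let $x$ be the candidate image and $\widetilde\mu$ the released model's mean image.

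*(a) Reduction to finitely many statistics.* The joint law of the noise images is invariant under a common orthogonal transformation within either band. By (E1), the conditional law of all target and reference energies therefore depends only on the Gram matrices of $(x,\widetilde\mu)$ in the two bands. This holds simultaneously for all positions and noise indices.

Every band attack can consequently be simulated from $x$ and the statistics

$$T_-=\sum_j\cos\varphi_j\langle x_j^-,\widetilde\theta_j\rangle,\qquad T_+=\sum_j\sin\varphi_j\langle x_j^+,\widetilde\theta_j\rangle,\qquad N_j=|\widetilde\theta_j|^2.$$

*The norms are asymptotically uninformative.* The candidate has the same law under both hypotheses. Given $x$, the vectors $\widetilde\theta_j$ are independent. With $\sigma_j^2=(1+\varepsilon^2)V_j/n$, their nonmember and member laws are

$$\mathcal N(0,\sigma_j^2I_m)\qquad\text{and}\qquad\mathcal N\big(\psi_j/n,(\sigma_j^2-V_j/n^2)I_m\big).$$

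Replacing the second variance by $\sigma_j^2$ costs $O(m/n^2)=o(1)$ in KL divergence.

The member mean lies in the plane spanned by $x_j^-$ and $x_j^+$. The statistics $T_\pm$ depend only on the projections of the $\widetilde\theta_j$ onto these planes. Under either hypothesis, $N_j/\sigma_j^2$ is an $O_P(1)$ function of the $j$th projection, plus an independent $\chi^2_{m-2}$ variable.

That variable has a unimodal density with maximum $O(m^{-1/2})$. A bounded shift therefore changes its law by $o(1)$ in total variation. We may thus replace the $N_j$ by independent noise having the same law under both hypotheses.

*The remaining test.* Given $x$, the pair $(T_-,T_+)$ is Gaussian with a common covariance under the two hypotheses. By the law of large numbers, its mean gap and covariance converge in probability to

$$\tau\big(\mathbb Eg_a^\top\psi\big)_{a\in\{-,+\}}\qquad\text{and}\qquad\tau(1+\varepsilon^2)\big(\mathbb Eg_a^\top Vg_b\big)_{a,b\in\{-,+\}}.$$

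The limiting covariance is diagonal and nonsingular. The squared Mahalanobis separation therefore converges to $D_*^2$ times the maximum of $\operatorname{eff}$ on the span of $g_-$ and $g_+$. By Proposition E1, this limit is $D^2=\eta(\kappa)D_*^2$.

The log-likelihood ratio thus converges to $\mathcal N(\mp D^2/2,D^2)$ under the two hypotheses. The Neyman–Pearson lemma gives the upper bound, and Theorem 1 gives equality.

*(b) Four bands.* Split each eigenspace according to whether $j\le k$ or $j=p$. Global energies are unchanged, so $e_{\rm glob}=\eta(\kappa)$.

At any one position, (E1) shows that the four noise-averaged directions are positive multiples of $g_-$ and $g_+$, restricted to the two parameter types. Their span contains

$$(g_{w,j}/M_j)_j=V^{-1}\psi,$$

which has efficiency one. Proposition B2, applied with increasingly many noise draws, gives $e_{\rm band}=1$.

*(c) No reference.* By (E1), the target's energies are functions of $x-\widetilde\mu$ and independent noise. Under each hypothesis, $x-\widetilde\mu$ has independent centered Gaussian blocks. Each block's covariance is the population covariance plus $O(1/n)$. The KL divergence between the hypotheses is therefore $O(m/n^2)=o(1)$, and every test at FPR $\alpha$ has power at most $\alpha+o(1)$. □
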